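# Joint Convexity in the Link and the Parameters of a Generalized Linear Model: A Proof without Calculation

Claude

*Autonomous unpublished manuscript*

## Abstract

The link function of a canonical generalized linear model (GLM) can be estimated along with its parameter vector by minimizing a matching Bregman loss. The main theorem of Acharyya and Ghosh states that this loss is jointly convex in the two unknowns. We prove it in three sentences, from the definition of the loss alone, by noting that the two sides of the convexity inequality differ by a constant as the response varies. The same observation gives the exact gap and the case of equality. We also give counterexamples to two later claims of their paper, and repair one of them for Lipschitz links.

## 1 Introduction

A canonical GLM explains responses $y\in\mathbb R^N$ by the fitted vector $s=(\nabla\phi)^{-1}(Xw)$. Here $X$ is the design matrix, $w$ is the parameter, and the convex function $\phi$ determines the link. For known $\phi$, the matching loss $D_\phi(y\|s)$ is convex in $w$ [2]. Acharyya and Ghosh [1, Theorem 1] showed that it is convex in the *pair* $(\phi,w)$. Their convex formulation for unknown links rests on this theorem, which they prove using Legendre conjugation and infimal convolution.

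An example conveys our argument. Average two upward parabolas, each touching the horizontal axis. The result lies on or above the axis, so making it touch the axis again can only lower it. As a function of $y$, a matching loss is also a graph resting on the axis. Averaging two pairs $(\phi,w)$ amounts to averaging their graphs and lowering the result until it rests on the axis again. Hence the loss of the average is at most the average of the losses.

The complete proof consists of the definition in Section 2 and the three sentences after Theorem 1. Section 4 concerns the optimization claims of [1] and is not needed for it.

## 2 Background

**Notation:** Functions $\phi$ map $\mathbb R^N$ to $\mathbb R\cup\{+\infty\}$ and are finite on a nonempty set $\operatorname{dom}\phi$. A *separable* function has the form $\sum_i\phi(z_i)$, and we use the same letter for its scalar generator.

**Bregman Divergence:** If $\phi$ is convex and is differentiable at $s$, then
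$$D_\phi(y\|s)=\phi(y)-\phi(s)-\langle y-s,\nabla\phi(s)\rangle$$
is nonnegative and vanishes at $y=s$. If $\phi$ is strictly convex, it vanishes nowhere else.

**Matching Loss:** Given $\theta\in\mathbb R^N$, put $h(y)=\phi(y)-\langle y,\theta\rangle$ and
$$L_{\phi,\theta}(y)=h(y)-\inf h,\qquad y\in\operatorname{dom}\phi. \tag{1}$$
In words, *$L_{\phi,\theta}$ is the lowest nonnegative function of the form $\phi(y)-\langle y,\theta\rangle+\mathrm{const}$*. It is identically $+\infty$ if there is no such function.

If $\nabla\phi(s)=\theta$, then $D_\phi(\cdot\|s)$ has this form, is nonnegative, and attains zero. Therefore
$$L_{\phi,\theta}(y)=D_\phi\big(y\,\big\|\,(\nabla\phi)^{-1}(\theta)\big). \tag{2}$$
Whether or not $s$ exists, (1) is the Fenchel–Young gap $\phi(y)+\phi^*(\theta)-\langle y,\theta\rangle$ treated in [1], since $\phi^*(\theta)$ is by definition $-\inf h$.

## 3 Formulation

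Let $\mathcal C_\star$ be a convex set of functions finite at $y$, let $\mathfrak R$ be a regularizer, and let $c>0$. Up to a factor $1/N$, the estimation problem of [1] is
$$\min_w\; m(Xw)+c\,\mathfrak R(w),\qquad\text{where}\quad m(\theta)=\inf_{\phi\in\mathcal C_\star}L_{\phi,\theta}(y). \tag{3}$$

### 3.1 Uniqueness of the Minimum

**Theorem 1** (Acharyya and Ghosh). *The matching loss is jointly convex in $\phi$ and $w$. That is, let $0<\alpha<1$, $\phi=\alpha\phi_1+(1-\alpha)\phi_2$ and $w=\alpha w_1+(1-\alpha)w_2$. Then, for every $y\in\operatorname{dom}\phi=\operatorname{dom}\phi_1\cap\operatorname{dom}\phi_2$,*
$$L_{\phi,Xw}(y)\;\le\;\alpha L_{\phi_1,Xw_1}(y)+(1-\alpha)L_{\phi_2,Xw_2}(y). \tag{4}$$

*Proof.* Regard both sides as functions of $y\in\operatorname{dom}\phi$. Unless it is identically $+\infty$, the right side is a nonnegative function of the form $\phi(y)-\langle y,Xw\rangle+\mathrm{const}$. The left side is the lowest such function. □

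By (2), this is the full statement of [1, Theorem 1]. The proof also identifies the slack in the inequality.

**Corollary 1.** *Let $\phi_1,\phi_2$ be strictly convex, and suppose $\nabla\phi_j(s_j)=Xw_j$ for $j=1,2$ and $\nabla\phi(s)=Xw$. Then the right side of (4) exceeds the left by exactly*
$$\alpha D_{\phi_1}(s\|s_1)+(1-\alpha)D_{\phi_2}(s\|s_2).$$
*Equality holds in (4) if and only if $s_1=s_2$.*

*Proof.* The difference does not depend on $y$. Evaluate it at $y=s$, where the left side vanishes. If the difference is zero, then $s_1=s=s_2$. Conversely, $s_1=s_2$ gives $\nabla\phi(s_1)=Xw$, so $s=s_1$ by strict convexity. □

We next recover [1, Corollary 1].

**Corollary 2.** *If $\mathfrak R$ is strictly (strongly) convex, so is the objective of (3) on the set where it is finite. In particular it has at most one minimizer there.*

*Proof.* For $\phi_1,\phi_2\in\mathcal C_\star$, the left side of (4) is at least $m(Xw)$. Taking the infimum over $\phi_1$ and $\phi_2$ separately shows that $m(Xw)$ is convex. Now add $c\,\mathfrak R$. □

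**The Conjugate Parameterization:** It matters that we average $\phi$ and not $\phi^*$. Theorem 2 of [1] claims joint convexity in $(\phi^*,w)$ as well, and this is false. Take $N=1$, $X=1$, $y=0$ and $\phi^*(t)=at^2/2$, so that the loss is $aw^2/2$. Its values at $(a,w)=(1,3)$ and $(3,1)$ average to $3$, but its value at the midpoint $(2,2)$ is $4$.

## 4 Optimization

To minimize (3) by a gradient method, one needs the fitted vector of the best $\phi$ for a given $\theta$. Theorem 4 of [1] claims that this vector is unique and is the Euclidean projection of $y$ on
$$\mathcal S_\star(\theta)=\{(\nabla\phi)^{-1}(\theta):\phi\in\mathcal C_\star\}.$$
This claim is also false.

### 4.1 A Counterexample with Two Observations

Let $\mathcal C_\star$ be any class of separable convex functions on $\mathbb R^2$ that contains the generators $at^2/2$ and $bt^2/2$, where $0<a<b$. For instance, take all generators with curvature between $a$ and $b$. Put
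$$v=(-1,1),\qquad y=(1,-1),\qquad \theta=av.$$
Separability gives $\phi(y)=\phi(v)$, so every $\phi\in\mathcal C_\star$ satisfies
$$L_{\phi,\theta}(y)=L_{\phi,\theta}(v)+\langle v-y,\theta\rangle\ge 4a.$$
The generator $at^2/2$ has fitted vector $v$ and attains this bound, so $v$ is optimal. But $bt^2/2$ has fitted vector $(a/b)v$, which is strictly closer to $y$. Hence $v$ is not the projection of $y$ on $\mathcal S_\star(\theta)$.

### 4.2 The Correct Projection for Lipschitz Links

Fix $\mu>0$, and let $\mathcal C_\star$ consist of the separable functions generated by $\mu t^2/2+k(t)$, with $k:\mathbb R\to\mathbb R$ convex. Their maps from scores to fitted values are nondecreasing and $1/\mu$-Lipschitz. We allow $k$ to have kinks, and take the fitted vector to be the unique minimizer of $h$. Let $P$ be the convex hull of the coordinate permutations of $y$, and put
$$Q_\theta(z)=\tfrac\mu2\big(\|y\|^2-\|z\|^2\big)+\langle z-y,\theta\rangle .$$
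The maximizer of $Q_\theta$ on $P$ is the Euclidean projection of $\theta/\mu$ on $P$. Call it $p$.

**Theorem 2.** *For this class, the infimum defining $m(\theta)$ is attained, and every minimizing $\phi$ has fitted vector $p$. Moreover $m(\theta)=Q_\theta(p)$, and $m$ has the $1/\mu$-Lipschitz gradient $\nabla m(\theta)=p-y$.*

*Proof.* A separable convex $k$ takes the same value at all permutations of $y$, so $k(p)\le k(y)$. Thus
$$L_{\phi,\theta}(y)\ge h(y)-h(p)=Q_\theta(p)+k(y)-k(p)\ge Q_\theta(p),$$
and equality throughout forces $p$ to minimize $h$.

To attain the bound, put $r=\theta-\mu p$ and number the coordinates so that $r_1\le\dots\le r_N$. Let $y'$ be the nondecreasing rearrangement of $y$. Since $y'\in P$, the projection inequality gives $\langle r,y'-p\rangle\le0$. Choose a continuous piecewise linear $k$ with slope $r_1$ to the left of $y'_1$, slope $r_i$ between $y'_i$ and $y'_{i+1}$, and slope $r_N$ to the right of $y'_N$. It is convex and has subgradient $r_i$ at $y'_i$. Hence, for all $z\in\mathbb R^N$,
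$$k(z)\ge k(y')+\langle r,z-y'\rangle\ge k(y)+\langle r,z-p\rangle .$$
For this $k$,
$$h(y)-h(z)\le Q_\theta(z)-\langle r,z-p\rangle=Q_\theta(p)-\tfrac\mu2\|z-p\|^2,$$
so $L_{\phi,\theta}(y)\le Q_\theta(p)$.

Finally, let $\tilde p$ correspond to another point $\tilde\theta$. The inequalities $m(\tilde\theta)\ge Q_{\tilde\theta}(p)$ and $m(\theta)\ge Q_\theta(\tilde p)$ give
$$0\le m(\tilde\theta)-m(\theta)-\langle p-y,\tilde\theta-\theta\rangle\le\langle\tilde p-p,\tilde\theta-\theta\rangle .$$
Projections are nonexpansive, so $\|\tilde p-p\|\le\|\tilde\theta-\theta\|/\mu$. This proves both claims about the gradient. □

Euclidean projection on $P$ can be computed exactly in $O(N\log N)$ operations, by sorting and one isotonic regression [4, Proposition 3 and the discussion following it]. The cost per gradient sought in [1] is therefore attainable for this class. We do not give a replacement for the two-sided Hölder classes of [1].

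## 5 Discussion and Related Work

**Objective:** Theorem 1 and Corollary 2 are due to Acharyya and Ghosh [1]. Matching losses appear in [2], and their relation to the Fenchel–Young gap is developed in [3]. Our main contribution is the proof.

**Method:** The proof in [1] fixes $y$ and passes to conjugates. It writes the conjugate of a sum as an infimal convolution, applies the scaling rule for conjugates, and chooses a feasible point in the convolution. Our proof needs none of these steps.

The shortest alternative known to us comes from inverse optimization. Expression (1) is a *suboptimality loss* in the sense of Mohajerin Esfahani et al. [7, Definition 2.3], who observe that such losses are convex for linearly parameterized objectives. The standard reason, spelled out for a related loss in [9], is that the loss is a pointwise supremum of linear functions of the parameter. That argument also proves Theorem 1, and it rests on the same elementary inequality as ours. The saving over it is necessarily small: letting $y$ vary replaces the family of linear minorants and the rule for suprema by a comparison of two constants. It also shows at once that the gap does not depend on the responses.

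**Assumptions:** The proof of Theorem 1 uses neither separability, differentiability nor convexity of $\phi_1,\phi_2$. Their domains may differ, and the infimum in (1) need not be attained.

**Related Identities:** For $\phi_1=\phi_2$, Corollary 1 is the ambiguity decomposition of ensemble learning. It is due to Krogh and Vedelsby [6] for square loss, and is given by Wood et al. [8] for Bregman divergences. The idea of a gap independent of the response belongs to that literature. Here it is applied while the loss itself is being averaged. Theorem 2 is closely related to duality for weak transport on the line, where projections on the polytope $P$ also arise [5].

## 6 Conclusion

A matching loss is the lowest nonnegative vertical translate of a function that depends linearly on $(\phi,w)$. Joint convexity follows because an average of nonnegative functions is nonnegative. The convex formulation of [1] is thus sound, although its projection formula needs correction. For the Lipschitz class of Section 4.2, the correct step projects the scaled scores on the convex hull of the permuted responses.
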